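# Unique factorization of time-series representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every stationary time series has a smallest representation given which its observations are conditionally independent. We ask in how many ways this representation can be split into independent processes, when the observations lie in an arbitrary standard Borel space and all measurable functions are allowed. Suppose that the time-series information is finite, and that no nonconstant function of one observation is determined by finitely many others. We prove that the representation is then a product of indecomposable processes, or primes, and that the list of primes is unique up to isomorphism. The primes are also unique as functions of the observation, unless the list contains the same Gaussian process twice. No generative model, smoothness or Markov property is assumed, and neither hypothesis can be omitted. A structure theorem of the same kind holds without densities, under a maximal-correlation condition. Finally, we characterize splittings as the maximizers of an information criterion, show that near-maximizers approach exact ones, and obtain a consistent estimator of the primes from one sample path of a mixing process.

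## I. Introduction

A stream of sensor data often records several things that evolve independently. A learner that gets no feedback would like to separate them, and to know that the separation is dictated by the data and not by the choice of a model. We show that time-series dependence alone dictates it in wide generality, and we determine the exception.

Consider a stationary sequence $(X_t)$ in a large space $\mathcal X$. Ryabko [1] proposed to look for a function $f$ such that the $X_t$ are conditionally independent given the $f(X_t)$. We call such a function *sufficient*. For finite-valued functions he proved that the smallest sufficient $f$ is unique up to relabelling, and that it maximizes the *time-series information*
$$I_\infty(f):=\sum_{k\ge1}w_k\,I\big(f(X_k);f(X_0),\dots,f(X_{k-1})\big),\qquad w_k:=\frac1{k(k+1)}.\tag{1}$$
Among the questions he left open are the extension to continuous representations and the convergence of the empirical maximizers.

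Once infinitely many values are allowed, a smallest sufficient function always exists. We call it the *core*. Its values are mere labels, and we ask whether it has coordinates of its own. Call functions $f_1,f_2,\dots$ a *splitting* if they are jointly sufficient and the processes $(f_j(X_t))_t$ are independent. The $f_j$ may be arbitrary measurable functions, so there is no evident reason why two splittings should be related.

Our main result, Theorem 3, is a unique factorization theorem. Under the two hypotheses of the abstract, the core splits into *primes*, which cannot be split further, and any two prime splittings are isomorphic term by term. Unless a Gaussian prime is repeated, there is only one prime splitting, and every splitting of the core is obtained by grouping its members. Theorem 2 describes all splittings for a larger class of processes, which need not have densities.

The reason behind these results is that the problem is linear in suitable coordinates. From the law of the process alone we construct a Hilbert space of functions that generates the core, and in which *every* splitting of the core is an orthogonal decomposition (Theorem 1).

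We then show that splittings are the maximizers of $\sum_jI_\infty(f_j)$, penalized by the dependence among the $f_j(X_0)$. Near-maximizers converge to splittings along subsequences (Theorem 4), although no compactness is imposed on the functions. This gives an estimator of the primes that uses only frequencies of finite-valued representations (Theorem 5).

### A. Examples

*1) Two typists.* Each image shows two letters from independently written texts, superimposed in an unknown but decodable way. Suppose that the core is the pair of letters. The method of [1] identifies the set of pairs, but does not say which pairs share their first letter. Corollary 1 shows that each text is a group of primes from a uniquely determined list, provided no feature of a letter is always determined by finitely many other letters.

*2) Several objects in a video.* Each object has a state with continuous and discrete parts, such as a pose and a mode of behaviour. The objects move independently, and a frame is an injective, possibly discontinuous, function of their states and of fresh noise. Our results need neither the dimensions of the states nor any further property of the rendering.

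*3) The exception.* If two independent Gaussian autoregressions have the same law, then their sum and difference are also independent. No method can prefer one pair to the other.

### B. Prior work

For i.i.d. data, nonlinear independent components are not identifiable [2], [3]. In our terms, the core is then constant. Temporal dependence is known to restore identifiability under additional conditions; the closest results are those of Hyvärinen and Morioka [4], Hälvä et al. [5], and Schell and Oberhauser [6]. They start from finitely many real sources with smooth densities, mixed by a smooth invertible map, and impose conditions on mixed derivatives of the log-densities. Levin [7] uses differential invariants of smooth trajectories. Here no source model is postulated: the existence of indecomposable sources is a conclusion, their state spaces are arbitrary, and they are compared with all measurable competitors. On the other hand, [5] treats additive observation noise, and [6] treats nonstationary sources and proves consistency in its setting. We do not cover those extensions.

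Spectral approaches to source separation appear in [8], [9]. From Sprekeler, Zito and Wiskott [9] we take the idea of extracting the slowest features, removing all functions of them, and repeating. We apply it to whole spectral bands, and to an operator built from the square root of a density, which has a spectral gap even when the process has none. The first step of this induction is the tensorization of maximal correlation [10]. The resulting space resembles Tsirelson's first chaos [11], which is defined for a given Boolean algebra of $\sigma$-fields; here the Boolean structure has to be proved.

For *linear* splittings, Gaussian laws are the known source of non-uniqueness, by the Darmois–Skitovich theorem and its extensions [12], [13]; see [14] for laws on Hilbert spaces. Our linear step is a result of this kind, which we prove in the form needed. It uses the argument by which the centre of a cubic form is shown to be commutative [15]. The shape of the final theorem recalls de Rham's decomposition [16], with the Gaussian part in place of the Euclidean factor. Its finite case recalls McKenzie's refinement theorems for relational structures [17].

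### C. Organization

Section II fixes the notation. Section III contains the linearization and the structure theorem. Section IV proves unique factorization and gives counterexamples. Section V treats the information criterion and estimation, and Section VI lists open questions. Three longer proofs are in the Appendix.

## II. Preliminaries

Let $X=(X_t)_{t\in\mathbb Z}$ be a stationary process with values in a standard Borel space $\mathcal X$, and let $\mu$ be the law of $X_0$. Ergodicity is not assumed. All Hilbert spaces are real.

A *representation* is a measurable map $f$ from $\mathcal X$ to a standard Borel space, and $f(X)$ is the process $(f(X_t))_t$. Write $f\preceq g$ if $f$ is $\mu$-a.s. a measurable function of $g$, and identify $f$ with $g$ if $f\preceq g\preceq f$. A representation is thus a sub-$\sigma$-algebra modulo null sets. Every family of functions generates a representation, denoted by $\bigvee$ and called their join. Two representations are *isomorphic* if they have versions whose processes have the same law.

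Let $E_f$ be conditional expectation given $f$ on $L^2(\mu)$, and let $L^2(f)$ be its range. If $a,b$ are independent under $\mu$, and $a'\preceq a$, $b'\preceq b$, then
$$E_{a'\vee b'}\phi=E_{a'}\phi\qquad\text{for }\phi\in L^2(a).\tag{2}$$
In particular, $a'\vee b'=a\vee b$ implies $a'=a$ and $b'=b$.

A *context* is a finite nonempty set $S\subset\mathbb Z\setminus\{0\}$. Write $X_S=(X_t)_{t\in S}$, with law $\mu_S$. A representation $f$ is *sufficient* if $X_0$ is independent of every $X_S$ given $f(X_0)$; this is the condition of [1, Definition 1]. Let $c_S$ be generated by the functions $x\mapsto\mathbb E[F(X_S)\mid X_0=x]$ with $F$ bounded. The *core* is $c:=\bigvee_Sc_S$. By definition, $f$ is sufficient if and only if $c\preceq f$.

If $f$ is sufficient, then in the expectation of a finite product of bounded functions $\phi_t(X_t)$ at distinct times, any $\phi_t$ may be replaced by $E_f\phi_t$. In particular,
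$$\mathbb E\prod_t\phi_t(X_t)=\mathbb E\prod_t(E_f\phi_t)(X_t).\tag{3}$$
So a density of $f(X_{0..k})$ with respect to the product of its marginals, composed with $f$, is a density of $X_{0..k}$ with respect to $\mu^{k+1}$.

Let $I_k(f)$ be the $k$th mutual information in (1), and write $I_k(X)$, $I_\infty(X)$ when $f$ is the identity. Let $C_k(f)$ be the Kullback–Leibler divergence of the law of $f(X_{0..k})$ from the product of its $k+1$ marginals. The chain rule gives $C_k=I_1+\dots+I_k$. With $\omega_k:=w_k-w_{k+1}>0$, it follows that
$$I_\infty(f)=\sum_{k\ge1}\omega_kC_k(f),\qquad\sum_{k\ge1}(k+1)\omega_k=\tfrac32.\tag{4}$$
We use two standard *approximation properties* (see [18]). First, $I_\infty(f)$ is the supremum of $I_\infty(f')$ over finite-valued $f'\preceq f$. Second, on functions into a fixed finite set, $I_\infty$ is continuous under convergence in $\mu$-probability.

A *Gaussian space* is a closed subspace $\mathcal H\subset L^2(\mu)$ of mean-zero functions such that all $u(X_t)$, $u\in\mathcal H$, $t\in\mathbb Z$, are jointly normal. A representation is *Gaussian* if a Gaussian space generates it. Define operators $R_t$ on $\mathcal H$ by $\langle R_tu,v\rangle=\mathbb E\,u(X_0)v(X_t)$, so that $R_t^*=R_{-t}$. A closed subspace is *invariant* if every $R_t$ preserves it.

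## III. Factorization for stationary distributions

**Definition 1 (splittings).** A finite or countable family $(f_j)$ is a *splitting* if the processes $f_j(X)$ are mutually independent and $\bigvee_jf_j$ is sufficient. It is *reduced* if $\bigvee_jf_j=c$. A member of a reduced splitting is a *factor*. A nonconstant factor is *prime* if it is not of the form $a\vee b$ with $a,b$ nonconstant and $a(X),b(X)$ independent. A *prime splitting* is a reduced splitting into primes.

**Lemma 1.** *Let $(f_j)$ be a splitting. Let $f_{j,S}$ and $f_j^*$ be the analogues of $c_S$ and $c$ for the process $f_j(X)$, regarded as functions on $\mathcal X$. Then $c_S=\bigvee_jf_{j,S}$ and $c=\bigvee_jf_j^*$.*

*Proof.* Put $f=\bigvee_jf_j$. The conditional expectation of $\prod_{t\in S}\phi_t(X_t)$ given $X_0$ is unchanged when each $\phi_t$ is replaced by $E_f\phi_t$. By linearity and density, it therefore suffices in the definition of $c_S$ to use functions of $f(X_S)$, and then finite products $\prod_jF_j(f_j(X_S))$. Sufficiency and independence give
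$$\mathbb E\Big[\prod_jF_j(f_j(X_S))\,\Big|\,X_0\Big]=\prod_j\mathbb E\big[F_j(f_j(X_S))\mid f_j(X_0)\big],$$
which proves both inclusions. ∎

Thus every splitting becomes reduced when its members are replaced by their cores, and by (2) every factor is its own core. What is discarded is conditionally independent noise, which can in general be shared among the members in many ways.

**Definition 2 (regularity).** The variables $X_0$ and $X_S$ have *no common information* [19] if every event that is a.s. determined by each of them has probability 0 or 1. The process is *nondegenerate* if this holds for all contexts. A context $S$ is *regular* if at least one of the following holds:

- **(R1)** The maximal correlation between $X_0$ and $X_S$ is less than 1.
- **(R2)** They have no common information, and their joint law is absolutely continuous with respect to $\mu\otimes\mu_S$.

The process is *regular* if the $c_S$ with $S$ regular generate $c$. It is *regular with densities* if the contexts satisfying (R2) suffice.

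A nondegenerate process whose finite-dimensional laws are dominated by product measures is regular with densities. This includes all nondegenerate processes on countable alphabets and, by (4), all nondegenerate processes with $I_\infty(X)<\infty$. For a Markov chain, $c=c_{\{-1\}}\vee c_{\{1\}}$. Such a chain is therefore regular whenever the maximal correlation between $X_0$ and $X_1$ is less than 1, however singular its transitions are.

**Theorem 1 (linearization).** *Let $X$ be regular. There are a separable Hilbert space $V$ and a linear map $\Lambda$ from $V$ to measurable real functions on $\mathcal X$, continuous in $\mu$-probability, with the following properties.*

1. *The functions $\Lambda V$ generate $c$, and $\Lambda v$ is constant only for $v=0$.*
2. *For every reduced splitting $(a,b)$ there is an orthogonal projection $P$ on $V$ such that $\Lambda PV$ generates $a$ and $\Lambda P^\perp V$ generates $b$.*
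3. *If $X$ is regular with densities, these projections all commute with one injective compact self-adjoint operator $D$.*

The proof is given in the Appendix.

For an orthogonal projection $P$, let $a_P$ be generated by $\Lambda PV$. Let $\mathcal P$ be the set of those $P$ for which $a_P(X)$ and $a_{P^\perp}(X)$ are independent. For $P\in\mathcal P$,
$$PV=\{v:\Lambda v\preceq a_P\}.\tag{5}$$
Indeed, if $\Lambda v\preceq a_P$, then $\Lambda P^\perp v$ is a function of each of two independent representations, so $P^\perp v=0$. Hence $P\mapsto a_P$ is an order isomorphism from $\mathcal P$ onto the set of factors. The projection in Theorem 1 is thus unique, and in part 3 the operator $D$ commutes with all of $\mathcal P$.

For a finitely supported sequence $\mathbf v=(v_t)_{t\in\mathbb Z}$ in $V$, put
$$Z(\mathbf v):=\sum_t(\Lambda v_t)(X_t),\qquad\Phi(\mathbf v):=\mathbb E\,e^{iZ(\mathbf v)}.$$
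The function $\Phi$ is continuous on sequences with a given finite support. Letting projections act coordinatewise, we have $P\in\mathcal P$ if and only if
$$\Phi(\mathbf v)=\Phi(P\mathbf v)\,\Phi(P^\perp\mathbf v)\quad\text{for all }\mathbf v.\tag{6}$$

**Lemma 2.** *The set $\mathcal P$ is closed under complements and under arbitrary meets and joins of projections. The map $P\mapsto a_P$ preserves joins. Reduced splittings correspond to orthogonal families in $\mathcal P$ whose sum is the identity.*

*Proof.* Closure under complements is clear. Let $P,Q\in\mathcal P$ and $R=P\wedge Q$. Take $\mathbf z=R\mathbf z$ and $\mathbf y_0=R^\perp\mathbf y_0$, and obtain $\mathbf y_1,\mathbf y_2,\dots$ by applying $P$ and $Q$ alternately. By (6),
$$\Phi(\mathbf z+\mathbf y_0)=\Phi(\mathbf z+\mathbf y_n)\prod_{k<n}\Phi(\mathbf y_k-\mathbf y_{k+1}).$$
Von Neumann's alternating projection theorem gives $\mathbf y_n\to R\mathbf y_0=0$. The case $\mathbf z=0$ shows that the product tends to $\Phi(\mathbf y_0)$. Hence $\Phi(\mathbf z+\mathbf y_0)=\Phi(\mathbf z)\Phi(\mathbf y_0)$, and $R\in\mathcal P$.

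Equation (6) is preserved by strong limits. By separability, every join is an increasing limit of finite joins, which gives the first statement. The second follows from the continuity of $\Lambda$.

In a reduced splitting, each member and the join of the others correspond to complementary projections. So the projections of the members are orthogonal, and their sum is the identity because the join is $c$. Conversely, in an orthogonal family each process is independent of all the others jointly, which implies mutual independence. ∎

**Lemma 3.** *There is $G\in\mathcal P$ such that $G$, and every $Q\in\mathcal P$ with $Q\le G^\perp$, commute with all of $\mathcal P$, and such that the variables $(\Lambda v)(X_t)$, $v\in GV$, $t\in\mathbb Z$, are jointly normal.*

The proof is given in the Appendix. We can now describe all splittings.

**Theorem 2 (structure).** *The factors of a regular process form a complete lattice; denote its meet by $\wedge$. There is a reduced splitting $(g,r)$ with the following properties.*

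1. *Every factor $a$ equals $(a\wedge g)\vee(a\wedge r)$.*
2. *The factors below $r$ form a Boolean algebra. For any reduced splittings $(a_i)$ and $(b_j)$, the factors $a_i\wedge b_j\wedge r$ give independent processes. Their join over $j$ is $a_i\wedge r$, and their join over $i$ is $b_j\wedge r$.*
3. *The factor $g$ is generated by a Gaussian space $\mathcal H$. The factors below $g$ correspond one-to-one to the invariant subspaces of $\mathcal H$, each subspace generating its factor.*

*In particular, if there is no nonconstant Gaussian factor, any two reduced splittings have a common refinement.*

*Proof.* The lattice statement is Lemma 2. Put $g=a_G$ and $r=a_{G^\perp}$. Part 1 holds because $G$ commutes with $\mathcal P$. The members of $\mathcal P$ commute on $G^\perp V$. For the projections $P_i,Q_j$ of two reduced splittings, the products $P_iQ_jG^\perp$ are therefore orthogonal projections with row sums $P_iG^\perp$ and column sums $Q_jG^\perp$. This gives part 2.

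For $P\le G$ in $\mathcal P$, let $\mathcal H_P$ be the closure in $L^2(\mu)$ of the centred functions from $\Lambda PV$. Then $\mathcal H:=\mathcal H_G$ is a Gaussian space. The subspaces $\mathcal H_P$ and $\mathcal H_{G-P}$ span it and give independent processes, so they are invariant. Conversely, an invariant subspace and its orthogonal complement give uncorrelated, hence independent, Gaussian processes, so each generates a factor. The argument for (5) shows that the factor determines the subspace. ∎

## IV. Factorization into primes

Say that a prime splitting *repeats a Gaussian prime* if two of its members are Gaussian and isomorphic.

**Theorem 3 (unique factorization).** *Let $X$ be regular with densities; for example, let it be nondegenerate with $I_\infty(X)<\infty$.*

1. *A prime splitting exists, and every reduced splitting can be refined to one.*
2. *The members of any two prime splittings can be matched bijectively so that matched members are isomorphic. A member equals its match unless it is Gaussian and isomorphic to another member of its own splitting.*
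3. *The prime splitting is unique up to order if and only if it does not repeat a Gaussian prime. In that case the factors are exactly the joins of its subfamilies.*

*Proof.* **Existence.** By Lemma 2, primes correspond to atoms, that is, minimal nonzero elements of $\mathcal P$. Let $0\ne P\in\mathcal P$. The eigenspaces of $D$ are finite-dimensional, are preserved by $\mathcal P$, and span $V$. Choose one, $W$, with $PW\ne0$. Among the nonzero spaces $QW$ with $Q\in\mathcal P$ and $Q\le P$, choose one, $W'$, of least dimension.

Let $A$ be the meet of all members of $\mathcal P$ whose range contains $W'$. Then $A\le P$ and $AW=W'$. Suppose $A=A'+A''$ with $A',A''\in\mathcal P$. Then $W'=A'W\oplus A''W$, and by minimality one summand, say $A'W$, equals $W'$. The definition of $A$ gives $A'=A$. So $A$ is an atom.

A maximal orthogonal family of atoms below $P$ is countable, and by what we have shown its sum is $P$. This proves part 1.

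**Uniqueness.** By Lemma 3, every atom lies below $G$ or below $G^\perp$. An atom below $G^\perp$ commutes with all members of a prime splitting, so it equals one of them. Every prime splitting thus contains all such atoms. Its other members are Gaussian, and form an orthogonal decomposition of $\mathcal H$ into minimal invariant subspaces.

For these we use Schur's lemma. Let $L$ be a bounded operator between two minimal invariant subspaces that commutes with the $R_t$. The spectral subspaces of $L^*L$ are invariant, so $L$ is zero or a multiple of a surjective isometry. Call the subspaces *equivalent* if a nonzero $L$ exists. Equivalent subspaces generate isomorphic primes, since covariances determine Gaussian laws. Inequivalent ones are orthogonal, as is seen by taking for $L$ the orthogonal projection.

The operators on a minimal invariant subspace $\mathcal K$ that commute with the $R_t$ form a real normed division algebra. Its dimension $d$ is finite by the Gelfand–Mazur theorem. If a decomposition has $n\le\infty$ members equivalent to $\mathcal K$, the operators $\mathcal K\to\mathcal H$ commuting with the $R_t$ form a space of dimension $nd$. So $n$ does not depend on the decomposition, which gives the matching. If $n=1$, the match of a member is orthogonal to all the other members, and hence coincides with it. This proves part 2.

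If no Gaussian prime is repeated, part 2 gives uniqueness, and part 1 then describes all factors. Otherwise two members have versions $\xi,\eta$ with values in $\mathbb R^{\mathbb N}$ such that $\xi(X),\eta(X)$ are independent centred Gaussian processes with the same law. Replace them by $(\xi\pm\eta)/\sqrt2$. The new pair has the same joint law and the same join, so we obtain a prime splitting. It is a different one, because $\xi+\eta$ is correlated with both $\xi$ and $\eta$. ∎

The first consequence concerns the ideal situation of [1].

**Corollary 1.** *If $X$ is nondegenerate and some $f:\mathcal X\to\mathcal Y$ with $\mathcal Y$ finite is sufficient, then $X$ has exactly one prime splitting. It has at most $\log_2|\mathcal Y|$ members.*

*Proof.* By (3), $I_\infty(X)=I_\infty(f)<\infty$. Every factor is finite-valued, so none is Gaussian unless it is constant. Independent nonconstant representations, $m$ in number, jointly take at least $2^m$ values. ∎

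The second connects primes with the real sources of [4]–[6].

**Proposition 1.** *Suppose that a stationary real process is not i.i.d. and has everywhere positive, continuously differentiable finite-dimensional densities. Then its core is prime.*

*Proof.* Suppose $(a,b)$ is a reduced splitting with nonconstant members. Choose $S$ so large that $a(X_0)$ depends on $a(X_S)$ and $b(X_0)$ depends on $b(X_S)$. The density $\rho$ of $(X_0,X_S)$ with respect to $\mu\otimes\mu_S$ is positive and $C^1$. By (3) and independence,
$$\rho(x,w)=\rho_a(a(x),a(w))\,\rho_b(b(x),b(w))\quad\text{a.e.}$$
Draw two copies $w,w'$ of $X_S$, conditionally independent given a common value $b(w)=b(w')$. Then $a(w),a(w')$ are independent. The ratio $\rho(\cdot,w)/\rho(\cdot,w')$ is a.s. a function of $a$, and it is nonconstant with positive probability by the choice of $S$.

We thus obtain nonconstant $C^1$ functions $u\preceq a$ and, in the same way, $u'\preceq b$. The law of each has a nonzero absolutely continuous part. By independence, so does the law of $(u,u')$ in the plane. But that law is carried by a $C^1$ curve, which has zero area. ∎

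Thus, if finitely many independent sources of this kind are mixed by any injective measurable map, their cores form a prime splitting of the mixture, and Theorem 3 applies.

### A. The hypotheses cannot be omitted

If either hypothesis is dropped, even uniqueness up to isomorphism can fail.

*1) Finite information, with common information.* We use the identity $(1+x^3)(1+x+x^2)=(1+x)(1+x^2+x^4)$, as in [20]. Let $\xi_t$ be i.i.d. on $\{0,\dots,5\}$ with probabilities proportional to $2^i$, and let $X_t=(\xi_t,\xi_{t+1})$. This is a mixing Markov chain. Its core is the identity, since $X_{-1},X_1$ determine $X_0$.

The quotient and remainder of $\xi_t$ on division by 3 are independent, with weights $(1,8)$ and $(1,2,4)$. On division by 2 they are independent with weights $(1,4,16)$ and $(1,2)$. Each choice splits $X$ into two processes of the form $(u_t,u_{t+1})$, where $u$ is i.i.d. with 2 or 3 values.

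Such a process is prime. Indeed, its $c_{\{-1\}}$ is $u_0$, which takes a prime number of values. By Lemma 1, in any splitting into two members, one member determines $u_0$. Its process then determines all of $u$, so the other member is constant. The two prime splittings are not isomorphic, since their four-valued members have different marginal laws.

*2) Nondegenerate, with infinite information.* We use Gaussian laws on a compact group; see [21] for their characterizations. Let $\Sigma$ be the dual of the discrete group $\mathbb Q$, with characters $\chi_q$, and define $\iota:\mathbb R\to\Sigma$ by $\chi_q(\iota(s))=e^{iqs}$. Let $A,B$ be independent stationary random walks on $\Sigma$, with Haar marginals and steps $\iota(N)$, where $N$ is standard normal. Put $X=(A,B)$. The transition operator of $A$ multiplies $\chi_q$ by $e^{-q^2/2}\ne0$, so the core of $X$ is the identity.

The process is nondegenerate. Resample the two increments adjacent to time 0, conditionally on their sum. This fixes every $X_t$ with $t\neq0$, and translates $X_0$ by the image of a nondegenerate Gaussian vector independent of $X_0$. An event common to $X_0$ and $X_S$ is invariant under this random translation, so all its nontrivial Fourier coefficients vanish.

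The map $(x,y)\mapsto(x+y,x-y)$ is an automorphism of $\Sigma^2$. Hence $(A+B,A-B)$ is a second reduced splitting, into walks with step variance 2. These are not isomorphic to $A$: their eigenvalues are $e^{-q^2}$, and $\sqrt2$ is irrational.

Finally, $A$ is prime, and the same argument applies to the other three walks. A nontrivial splitting of $A$ would give real eigenfunctions with frequencies $q,q'>0$ whose product is an eigenfunction with eigenvalue $e^{-(q^2+q'^2)/2}$. That product has a nonzero Fourier coefficient at $q+q'$, which is impossible.

## V. Time-series information and empirical approximation

In this section $I_\infty(X)<\infty$. A tuple $\mathbf f=(f_1,\dots,f_m)$ is also regarded as the representation $\bigvee_jf_j$. Let $M_k(\mathbf f)$ be the divergence of the law of $\mathbf f(X_{0..k})$ from the product over $j$ of the laws of $f_j(X_{0..k})$. For finite-valued functions, $M_0(\mathbf f)=\sum_jh(f_j(X_0))-h(\mathbf f(X_0))$, where $h$ is the entropy. Define
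$$J(\mathbf f):=\sum_{j=1}^mI_\infty(f_j)-\tfrac32M_0(\mathbf f).\tag{7}$$

**Definition 3 (convergence).** Representations $f^n$ *converge* to a factor $a$ if $E_{f^n}\phi\to E_a\phi$ in $L^2(\mu)$ for every $\phi\in L^2(c)$.

In the limit, every function of $a$ can be recovered from $f^n$, and no function of the complementary factor can be predicted from it.

**Theorem 4.**

1. *For every tuple, $J(\mathbf f)\le I_\infty(X)$, with equality if and only if $\mathbf f$ is a splitting.*
2. *Let $X$ be nondegenerate, and let $\mathbf f^n$ be $m$-tuples with $J(\mathbf f^n)\to I_\infty(X)$. Then there is a reduced splitting $(a_1,\dots,a_m)$ such that, along a subsequence, $f_j^n\to a_j$ and $I_\infty(f_j^n)\to I_\infty(a_j)$ for all $j$.*

*Proof of part 1.* We may assume $M_0(\mathbf f)<\infty$. Consider the divergence of the law of the array $(f_j(X_t))_{j\le m,\,0\le t\le k}$ from the product of the laws of its entries. Grouping by $t$ and by $j$ gives
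$$C_k(\mathbf f)+(k+1)M_0(\mathbf f)=M_k(\mathbf f)+\sum_jC_k(f_j).$$
With (4), this yields
$$I_\infty(X)-J(\mathbf f)=\sum_{k\ge1}\omega_k\big[C_k(X)-C_k(\mathbf f)+M_k(\mathbf f)\big].\tag{8}$$
Let $\rho$ be the density of $X_{0..k}$ with respect to $\mu^{k+1}$, and let $\rho_{\mathbf f}$ be its conditional expectation under $\mu^{k+1}$ given $\mathbf f(x_0),\dots,\mathbf f(x_k)$. Then $C_k(X)-C_k(\mathbf f)=\mathrm{KL}(\rho\|\rho_{\mathbf f})\ge0$.

If $\mathbf f$ is sufficient, then $\rho=\rho_{\mathbf f}$ by (3). Conversely, if $\rho=\rho_{\mathbf f}$ for all $k$, the conditional law of each $X_S$ given $X_0$ depends only on $\mathbf f(X_0)$, so $\mathbf f$ is sufficient. Finally, all $M_k$ vanish exactly when the processes $f_j(X)$ are independent. ∎

Part 2 is proved in the Appendix. For $m=1$, Theorem 4 extends [1, Theorem 1] to arbitrary representation spaces, and gives the convergence of near-maximizers to the core of a nondegenerate process.

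**Definition 4 (estimator).** Fix $m$, $\kappa>0$, and representations $\pi_1\preceq\pi_2\preceq\cdots$ that generate the Borel $\sigma$-algebra, where $\pi_l$ takes at most $l$ values. Given $X_1,\dots,X_n$, with $n$ a power of 2, put $l=\lceil\sqrt{\log n}\rceil$. Define $\hat I$ and $\hat J$ by truncating (1) at $k=l$ and using the empirical law of blocks of length $l+1$. Let $\hat{\mathbf f}^n$ maximize $\hat J$ over the tuples with $f_j\preceq\pi_l$ and $\hat I(f_j)\ge\kappa$ for all $j$. If there are none, take constants.

For other sample sizes, keep the most recent estimate. Let $\alpha(k)$ be the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $A\in\sigma(X_t:t\le0)$ and $B\in\sigma(X_t:t\ge k)$. Summability of these coefficients is weaker than the geometric mixing assumed in [1].

**Theorem 5.** *Let $X$ be nondegenerate, with $I_\infty(X)<\infty$ and $\sum_k\alpha(k)<\infty$. Suppose it has a prime splitting $(p_1,\dots,p_m)$ with all $I_\infty(p_j)>\kappa$. Then, almost surely, every subsequence of $(\hat{\mathbf f}^n)$ has a further subsequence converging to a prime splitting. If no Gaussian prime is repeated, then, after reordering the coordinates for each $n$,*
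$$\hat f_j^n\to p_j\quad\text{a.s.},\qquad j=1,\dots,m.$$

*Proof.* The frequency of a fixed $(l+1)$-block of $\pi_l(X)$ has variance at most $(2l+1+2\sum_k\alpha(k))/(n-l)$. There are at most $l^{l+1}=n^{o(1)}$ blocks. So the $\ell_1$ error $\delta_n$ of the empirical block law has expectation at most $n^{-1/2+o(1)}$. By Markov's inequality and the Borel–Cantelli lemma along powers of 2, eventually $\delta_n\le n^{-1/4}$ a.s.

Two laws on $N$ points at $\ell_1$ distance $\delta\le1/2$ have entropies within $\delta\log(N/\delta)$ of each other [22]. Every entropy in $\hat J$ is that of an image of the block law. The truncation error is at most $\sum_{k>l}w_kI_k(X)\to0$. Hence $\hat I-I_\infty$ and $\hat J-J$ tend to zero a.s., uniformly over functions of $\pi_l$.

Given $\varepsilon>0$, choose finite-valued $p_j'\preceq p_j$ with $I_\infty(p'_j)>\max(\kappa,I_\infty(p_j)-\varepsilon)$. They are independent, so $J(\mathbf p')\ge I_\infty(X)-m\varepsilon$. Approximate them in probability by functions of $\pi_l$ with the same alphabets. By continuity, these tuples eventually satisfy the constraint in Definition 4, and their values of $J$ tend to $J(\mathbf p')$. It follows that $J(\hat{\mathbf f}^n)\to I_\infty(X)$ and $\liminf_n I_\infty(\hat f_j^n)\ge\kappa$.

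By Theorem 4, every subsequence has a further subsequence converging to a reduced splitting with $m$ nonconstant members. By Theorem 3, its refinement into primes also has $m$ members, so it is already prime. The last statement follows from uniqueness, since the convergence in Definition 3 is metrizable. ∎

## VI. Discussion and directions for future work

For the processes considered here, the smallest sufficient representation of [1] comes with its own independent coordinates. They are determined by the law of the observations, apart from the freedom created by repeated Gaussian primes, and the same information quantity that finds the representation also finds them.

Several questions remain open. We have not classified the splittings of nondegenerate processes that are not regular. The second counterexample suggests that Gaussian laws on abelian groups must enter such a classification. Theorem 5 needs the number of primes and a lower bound on their information, and it gives neither a rate nor an efficient algorithm. Finally, for control one would like a version in which the factors share actions or interact weakly.

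## Appendix

### Proof of Theorem 1

We first attach an operator to each regular context.

**Lemma 4.** *For each regular context $S$ there are a probability measure $\nu$ equivalent to $\mu$ and a positive semidefinite operator $T$ on $L^2(\nu)$ with the following properties.*

1. *$T1=1$, and the norm of $T$ on $1^\perp$ is less than 1.*
2. *The range of $T$ generates $c_S$.*
3. *If $(a,b)$ is a splitting and $a\vee b$ is the identity, then $\nu=\nu_a\otimes\nu_b$ and $T=T_a\otimes T_b$, where $T_a,T_b$ are positive semidefinite and fix the constants.*

*Under (R2), $T$ can be taken compact.*

*Proof.* Under (R1), put $\nu=\mu$ and $T=UU^*$, where $UF=\mathbb E[F(X_S)\mid X_0=\cdot\,]$. The norm of $T$ on $1^\perp$ is the squared maximal correlation. The ranges of $T$ and $U$ have the same closure. For a splitting as in part 3, $U$ is a tensor product.

Under (R2), let $\rho(x,w)$ be the density, and let $\sigma(x):=\sqrt{\rho(x,\cdot)}$, a unit vector in $L^2(\mu_S)$. The map $\sigma$ generates $c_S$. Put
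$$(UF)(x):=\langle\sigma(x),F\rangle,\qquad K:=UU^*.\tag{9}$$
The operator $U$ has Hilbert–Schmidt norm 1. So $K$ is compact and positive semidefinite, has trace 1, and has a nonnegative kernel.

Suppose $\langle1_B,K1_{B^c}\rangle=0$. Then the nonnegative functions $U^*1_B$ and $U^*1_{B^c}$ have disjoint supports. It follows that the events $\{X_0\in B\}$ and $\{(U^*1_B)(X_S)>0\}$ coincide a.s. Since there is no common information, $\mu(B)\in\{0,1\}$.

The Perron–Frobenius argument now applies. Let $\lambda>0$ be the top eigenvalue and $K\phi=\lambda\phi$. The function $|\phi|$ also maximizes the Rayleigh quotient, so the positive and negative parts of $\phi$ solve the same equation. A nonzero nonnegative solution with zero set $B$ satisfies $\langle K1_B,\phi\rangle=0$. Hence $\langle 1_B,K1_{B^c}\rangle=0$, and $\mu(B)=0$. Every top eigenfunction therefore has one strict sign. So $\lambda$ is simple, with a unit eigenfunction $\psi>0$. Put
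$$\nu:=\psi^2\mu,\qquad T\phi:=\frac{K(\psi\phi)}{\lambda\psi}.$$
This operator is unitarily equivalent to $K/\lambda$, which gives part 1 and compactness.

The closure of the range of $T$ is spanned by the functions $\langle\sigma/\psi,F\rangle$, so it generates $\sigma/\psi$. This map determines $\sigma$, because $\|\sigma\|=1$. Conversely, $\sigma$ determines $\psi$, which lies in the range of $U$. This proves part 2.

For part 3, both $a(X)$ and $b(X)$ satisfy (R2) for $S$, and $\rho=\rho_a\rho_b$. Hence $K=K_a\otimes K_b$, $\lambda=\lambda_a\lambda_b$ and $\psi=\psi_a\psi_b$. ∎

Conditions (R1) and (R2) pass from $X$ to $c(X)$. By Lemma 1, applied to the one-member splitting $(c)$, the $c_S$ do not change. We may therefore replace $X$ by $c(X)$ and assume that $c$ is the identity.

**One context.** Fix $\nu,T$ from Lemma 4, and $\theta\in(0,1)$ bounding the norm of $T$ on $1^\perp$. In this step, orthogonality and conditional expectations refer to $\nu$.

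For $n\ge0$, let $H_n$ be the spectral subspace of $T$ for $(\theta^{n+1},\theta]$, and let $e_n$ be the representation it generates. Thus $H_0=0$, and the $H_n$ increase. For $n\ge1$, define
$$V_n:=\overline{\{\phi-E_{e_{n-1}}\phi:\ \phi\in H_n\}}.$$
By induction, $V_1,\dots,V_n$ generate $e_n$. The $H_n$ and the constants span the closure of the range of $T$, so all the $V_n$ together generate $c_S$. No splitting has been used in this construction.

Now let $(a,b)$ be any reduced splitting. Let $L_a,L_b$ be the spaces of mean-zero functions of $a$ and of $b$ in $L^2(\nu)$. Then
$$1^\perp=L_a\oplus L_b\oplus(L_a\otimes L_b),$$
and $T$ acts on the summands as $T_a$, $T_b$ and $T_a\otimes T_b$. Accordingly, $H_n=H_n^a\oplus H_n^b\oplus H_n^{ab}$. If $s,s'\in[0,\theta]$ and $ss'>\theta^{n+1}$, then both $s$ and $s'$ exceed $\theta^n$. The spectral theorem therefore gives
$$H_n^{ab}\subset H_{n-1}^a\otimes H_{n-1}^b.\tag{10}$$
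Hence $e_n=a_n\vee b_n$, where $a_n,b_n$ are generated by $H_n^a,H_n^b$.

By (10), the map $\phi\mapsto\phi-E_{e_{n-1}}\phi$ annihilates $H_n^{ab}$. By (2), it sends $H_n^a$ into $L_a$ and $H_n^b$ into $L_b$. Consequently
$$V_n=(V_n\cap L_a)\oplus(V_n\cap L_b).\tag{11}$$

**All contexts.** List the spaces $V_n$ of all regular contexts as $W_1,W_2,\dots$, each with the norm of its own $L^2(\nu)$. If $X$ is regular with densities, use only the compact operators of the (R2) contexts, so that every $W_i$ is finite-dimensional.

Since $\mu\ll\nu$, there are $\varepsilon_i>0$ such that $\mu(\varepsilon_i|\phi|>2^{-i})\le2^{-i}$ on the unit ball of $W_i$. On the Hilbert direct sum $\bigoplus_iW_i$, set $\Lambda v:=\sum_i\varepsilon_iv_i$. The series converges a.s., and uniformly in probability on the unit ball. So $\Lambda$ is continuous, and its range generates $c$ by regularity.

By (11), each reduced splitting $(a,b)$ gives an orthogonal projection $P$, preserving every $W_i$, such that $\Lambda Pv\preceq a$ and $\Lambda P^\perp v\preceq b$ for all $v$. By (2), these two families generate $a$ and $b$.

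Let $N$ be the closed subspace of those $v$ for which $\Lambda v$ is constant. For $v\in N$, the function $\Lambda Pv$ is a function of both $a$ and $b$, hence constant. So $P$ preserves $N$ and $N^\perp$. Restricting to $V:=N^\perp$ gives parts 1 and 2.

For part 3, take the operator that multiplies $W_i$ by $2^{-i}$, and let $D$ be its compression to $V$. It is compact and self-adjoint, commutes with every $P$, and satisfies $\langle Dv,v\rangle>0$ for $v\ne0$. ∎

### Proof of Lemma 3

Write $[P,Q]=PQ-QP$. Let $G$ be the projection onto the closed span of the ranges of all $[P,Q]$ with $P,Q\in\mathcal P$.

**Commutation.** The identity $[P,Q]P=P^\perp[P,Q]$ and its analogue for $Q$ show that $\ker[P,Q]$ is preserved by $P$ and $Q$. They commute on it. So this kernel is the sum of the ranges of
$$P\wedge Q,\quad P\wedge Q^\perp,\quad P^\perp\wedge Q,\quad P^\perp\wedge Q^\perp.$$
As $[P,Q]$ is skew-adjoint, the closure of its range is the orthogonal complement of the kernel. Lemma 2 now gives $G\in\mathcal P$.

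For $P\in\mathcal P$ we have $G^\perp PG=G^\perp[P,G]=0$, so $P$ commutes with $G$. If $Q\in\mathcal P$ and $Q\le G^\perp$, the range of $[P,Q]$ therefore lies both in $G^\perp V$ and in $GV$. Hence $[P,Q]=0$.

**Normality.** Limits in probability of normal variables are normal, with constants allowed. It thus suffices to show that $Z(\mathbf g)$ is normal for each finite sum $\mathbf g=\sum_i[P_i,Q_i]\mathbf u_i$.

Work with sequences supported on a finite set of times that contains the supports of the $\mathbf u_i$. On a small open ball around zero, $|\Phi-1|<1/2$. Let $\Psi$ be the principal logarithm of $\Phi$ there. Projections preserve the ball, so (6) gives
$$\Psi(\mathbf v)=\Psi(P\mathbf v)+\Psi(P^\perp\mathbf v),\qquad P\in\mathcal P.$$
Mixed second differences of $\Psi$ therefore vanish when one increment is in the range of $P$ and the other is in the range of $P^\perp$.

Restrict $\Psi$ to a finite-dimensional subspace containing $\mathbf g$, the $\mathbf u_i$, and their images under products of at most two of the $P_i,Q_i$. Take derivatives there in the sense of distributions. Whenever $\mathbf u,\mathbf v,P\mathbf u,P\mathbf v$ lie in the subspace,
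$$\partial_{P\mathbf u}\partial_{\mathbf v}\Psi=\partial_{P\mathbf u}\partial_{P\mathbf v}\Psi=\partial_{\mathbf u}\partial_{P\mathbf v}\Psi.$$
Applying this twice, with $(P,Q,\mathbf u)=(P_i,Q_i,\mathbf u_i)$, gives
$$\partial_{PQ\mathbf u}\partial_{\mathbf g}\partial_{\mathbf g}\Psi=\partial_{Q\mathbf u}\partial_{P\mathbf g}\partial_{\mathbf g}\Psi=\partial_{\mathbf u}\partial_{P\mathbf g}\partial_{Q\mathbf g}\Psi.$$
The right side is symmetric in $P,Q$, so $\partial_{[P,Q]\mathbf u}\partial_{\mathbf g}^2\Psi=0$. Summing over $i$ gives $\partial_{\mathbf g}^3\Psi=0$.

Mollifications of $\Psi$ satisfy the same equation and converge locally uniformly. Thus $s\mapsto\Psi(s\mathbf g)$ is a polynomial of degree at most two near zero. The variable $Z(\mathbf g)$ consequently has all moments, and its cumulants of order three and higher vanish. A normal law is determined by its moments, so $Z(\mathbf g)$ is normal. ∎

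### Proof of Theorem 4, part 2

For a fixed finite set of times, write $\rho$ for the density of the observations with respect to the product of copies of $\mu$, and define $\rho_f$ as in part 1. By (8) and Pinsker's inequality, two statements hold for every such set:

- **(A)** $\|\rho-\rho_{\mathbf f^n}\|_1\to0$.
- **(B)** The joint law of the $m$ processes $f_j^n(X)$ at these times is within $o(1)$, in total variation, of the product of their laws.

**Step 1: exact independence at one time.** Append independent uniform variables to the $X_t$. By (B) and maximal coupling, we can change $\mathbf f^n$ on a set of probability $o(1)$ in the enlarged space so that its coordinates are independent at a single time. We keep the notation until Step 4.

Property (B) is clearly preserved. So is (A). Indeed, for each $L$, the function $\min(\rho,L)$ is within $o(1)$ in $L^1$ of a function of the old tuples bounded by $L$, and hence of the same function of the new tuples. Now let $L\to\infty$, and use that conditional expectation is an $L^1$ contraction.

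By the exact independence, (A) and (B) imply
$$\Big\|\rho-\prod_j\rho_{f_j^n}\Big\|_1\to0.\tag{12}$$

**Step 2: limits of eigenfunctions.** Every context $S$ satisfies (R2). Fix one, and let $K,\lambda,\psi$ be as in the proof of Lemma 4. The kernel of $K$ is $\int\sqrt{\rho(x,w)\rho(x',w)}$. It does not depend on the dominating measure for $w$, so we may use $\mu^{|S|}$. The appended variables change neither the nonzero eigenvalues of $K$ nor their eigenfunctions.

Build $K_j^n$ on $L^2(f_j^n)$ in the same way from $\rho_{f_j^n}$, and build $K^n$ from $\prod_j\rho_{f_j^n}$. Then $K^n=\bigotimes_jK_j^n$ on $L^2(\mathbf f^n)$, and $K^n$ vanishes on the orthogonal complement. Since $\|\sqrt\rho-\sqrt{\rho'}\|_2^2\le\|\rho-\rho'\|_1$, (12) gives $K^n\to K$ in norm.

As $K$ is compact, any sequence of unit eigenvectors of $K^n$ with eigenvalues bounded away from zero is precompact. Its limit points are eigenvectors of $K$ with positive eigenvalues.

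Let $\lambda^n_{j,0}\ge\lambda^n_{j,1}\ge\cdots$ be the eigenvalues of $K_j^n$, padded with zeros if necessary. Their sum is 1. Let $\psi^n_{j,i}$ be orthonormal eigenfunctions for the positive ones, with $\psi^n_{j,0}\ge0$. Because $\lambda$ is simple,
$$\prod_j\lambda^n_{j,0}\to\lambda,\qquad\psi^n:=\prod_j\psi^n_{j,0}\to\psi\quad\text{in }L^2.$$
By a diagonal argument, pass to a subsequence along which every $\lambda^n_{j,i}$ has a limit $\lambda_{j,i}$, and $\psi^n_{j,i}\prod_{k\ne j}\psi^n_{k,0}$ converges whenever $\lambda_{j,i}>0$. Since $\psi>0$, division by $\psi^n$ gives, for these indices,
$$\psi^n_{j,i}/\psi^n_{j,0}\to u_{j,i}\quad\text{in probability}.\tag{13}$$
The left side, set to zero where undefined, is a function of $f_j^n$. The function $\psi u_{j,i}$ lies in the range of $K$, so $u_{j,i}\preceq c_S$.

**Step 3: the limits generate $c_S$.** Let $K\phi=2\varepsilon\phi$ with $\varepsilon>0$. Let $\Pi^n$ be the spectral projection of $K^n$ for $(\varepsilon,1]$. Then
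$$\varepsilon\|\phi-\Pi^n\phi\|\le\|(K^n-2\varepsilon)\phi\|\to0.$$
The vector $\Pi^n\phi$ is a linear combination, with bounded coefficients, of products $\prod_j\psi^n_{j,i_j}$ in which every $\lambda^n_{j,i_j}>\varepsilon$. This forces $i_j<1/\varepsilon$ and, for large $n$, $\lambda_{j,i_j}>0$.

Divide by $\psi^n$ and take a limit point of the finitely many coefficients. By (13), $\phi/\psi$ is a polynomial in the $u_{j,i}$. By Lemma 4, these ratios $\phi/\psi$ generate $c_S$, and hence so do the $u_{j,i}$.

**Step 4: conclusion.** Take a diagonal subsequence over all contexts, and let $a_j$ be generated by all the functions $u_{j,i}$ so obtained. Then $\bigvee_ja_j=c$.

Return to the original tuples. They differ from the modified ones with probability $o(1)$, so each $u_{j,i}$ is still a limit in probability of functions of $f_j^n$. The class of such limits is closed under continuous operations and under limits in probability. It therefore contains every real function of $a_j$. Together with (B), this shows that the processes $a_j(X)$ are independent. So $(a_j)$ is a reduced splitting.

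For bounded $\phi_k\preceq a_k$, the same approximation gives $E_{f_k^n}\phi_k\to\phi_k$ in $L^2$. Using (B) at a single time, we obtain
$$E_{f_j^n}\prod_k\phi_k\to\phi_j\prod_{k\ne j}\int\phi_k\,d\mu=E_{a_j}\prod_k\phi_k.$$
Such products span $L^2(c)$, so $f_j^n\to a_j$.

The approximation properties of Section II give $\liminf_n I_\infty(f_j^n)\ge I_\infty(a_j)$. By (8), $M_0(\mathbf f^n)\le M_1(\mathbf f^n)\to0$. Hence
$$\sum_jI_\infty(f_j^n)\to I_\infty(X)=\sum_jI_\infty(a_j),$$
where the equality follows from part 1. Every summand must therefore converge to $I_\infty(a_j)$. ∎
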